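# Continuous Submodular Minimization with Dueling Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodular functions on a box form one of the few nonconvex classes that can be minimized globally in polynomial time, but the known algorithms need function values. We study this problem when the learner can only ask which of two points is better, and the link between values and answers is unknown. We give a deterministic reduction that runs a separate copy of online gradient descent at each level of the objective. The unknown distances between levels enter the analysis only as nonnegative weights, so they never have to be estimated. For every Lipschitz submodular function on $[0,1]^d$, the reduction finds an $\varepsilon$-optimal point in polynomial time with $\widetilde{\mathcal O}(d^4\varepsilon^{-8})$ comparisons. If the minimum is attained at a vertex, as it is for DR-submodular functions, then $d^{\mathcal O(1)}\log(2/\varepsilon)$ comparisons suffice. Both algorithms remain polynomial under noisy duels with an unknown link.

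## 1 Introduction

People often find it easier to choose between two options than to score either one, and many learning systems are trained on such choices (Christiano et al., 2017). A choice reveals the order of two values but not the distance between them. It is therefore natural to ask which optimization problems remain tractable when only order is observed.

On continuous domains, the efficient global guarantees we know of rely on convexity or closely related conditions (Yue and Joachims, 2009; Jamieson et al., 2012; Saha et al., 2025; Lu et al., 2026). For general Lipschitz objectives, one either settles for a stationary point (Chayti et al., 2026) or pays a worst-case cost exponential in the dimension (Sharma et al., 2026). On discrete domains, Cohen-Addad et al. (2025) ask which problems comparisons can solve efficiently, and name submodular objectives as a case of interest. Answers are now known for minimizing symmetric submodular set functions (Fox and Woodruff, 2026) and for maximizing monotone ones (Gao et al., 2027). Appendix A and Table 2 review these results.

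Continuous submodular objectives arise in robust budget allocation (Staib and Jegelka, 2017) and in isotonic regression with nonconvex losses (Bach, 2018). The class contains all sums of arbitrary one-variable terms and convex penalties on coordinate differences. Its members can have exponentially many local minima, yet function values allow global minimization in polynomial time (Bach, 2019; Axelrod et al., 2020). We know of no polynomial-time comparison algorithm for general submodular minimization, either on sets or on a box. This paper settles the question on a box:

<p align="center"><em>Can a continuous submodular function be minimized globally in polynomial time from comparisons alone?</em></p>

The obstacle is the optimality certificate. Value-based algorithms follow increasing paths and add up the increments caused by each coordinate. These increments occur at different levels of the objective. Comparisons cannot distinguish $f$ from $\phi\circ f$ for a strictly increasing $\phi$, and such a map stretches different levels by different amounts. Substituting ranks for values does not help, because $\phi\circ f$ need not be submodular.

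We start from an idea of Lu et al. (2026) for online convex optimization. They integrate before linearizing the link, so that the link appears only as a scalar weight on the true gradient. They then transfer the regret of a first-order learner to the original losses. In their setting the weight is nearly constant. In ours it is arbitrary, but it is nonnegative and depends only on the level. We build paths for which the certificate holds at every level separately, and hence under every weighting.

**Contributions.**

- **A levelwise transfer theorem** (Section 3). Algorithm 1 uses only comparisons and competes with every point of a given finite lattice (Theorem 1).
- **Global minimization in polynomial time** (Section 4). Theorem 2 covers all Lipschitz submodular functions and allows order constraints. Corollary 1 extends it to noisy duels with an unknown link, which may be discontinuous or flat at the origin.
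- **Logarithmic dependence on accuracy** (Section 5). Theorem 3 gives this improvement when a vertex is optimal. As a result, a submodular set function can be minimized exactly from comparisons of any Lipschitz submodular extension with the same minimum (Corollary 2).

**Technical Novelty.**

- **One learner per level.** A path chooses its direction using the learner at its current level. Each descent through a level is paired with the preceding ascent, which gives an inequality free of function values (Lemma 2).
- **Control of ascents only.** A path stops at every recorded level on the way up, but descends without interruption. The number of comparisons is then independent of how close the recorded levels are (Lemma 1).

| Objective | Feedback | Queries | Result |
|---|---|---|---|
| Lipschitz submodular | Comparisons | $\mathcal O(d^4\varepsilon^{-8}\ell)$ | Theorem 2 |
| Lipschitz submodular | Noisy duels, unknown link | $\gamma^{-2}(2d/\varepsilon)^{\mathcal O(p+1)}\log(2/\delta)$ | Corollary 1 |
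| With an optimal vertex | Comparisons | $\mathcal O(d^{20}\ell)$ | Theorem 3 |

*Table 1. Queries needed for an $\varepsilon$-optimal point. Here $\ell=\log(2d/\varepsilon)$, $\delta$ is the failure probability, and $\gamma,p$ are defined in Assumption 1. Running times are polynomial in these bounds. The exponents are large and have not been optimized.*

## 2 Preliminaries

**Setup and Assumptions.** The objective $f:[0,1]^d\to\mathbb R$ is fixed and submodular:
$$f(x\vee y)+f(x\wedge y)\le f(x)+f(y),$$
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. We assume $|f(x)-f(y)|\le\sum_iG_i|x_i-y_i|$ and write $G=\sum_iG_i>0$. For $0<\varepsilon\le1$, a point is *$\varepsilon$-optimal* if its value is within $\varepsilon G$ of the minimum. The algorithms do not need to know the $G_i$.

**Dueling Feedback.** We use the oracle of Lu et al. (2026), with a different condition on the link.

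**Definition 1 (Dueling oracle).** A duel between $x$ and $y$ returns $o\in\{-1,+1\}$, where $+1$ means that $x$ is preferred. Conditionally on the past, $o$ has mean $\rho(f(x)-f(y))$ for an unknown odd function $\rho$.

**Assumption 1 (Link).** There are known $0<\gamma\le1$ and $p\ge0$ such that $\rho(z)\le-\gamma(z/G)^p$ for all $0<z\le G$.

Noiseless comparisons have $p=0$ and $\gamma=1$. The logistic and Gaussian links have $p=1$. We analyze the algorithms through the following interface, which repeated duels implement.

**Definition 2 (Comparator).** Given $(x,y)$, an *$\eta$-comparator* reports either "$x$ is worse than $y$" or "$x$ is not worse than $y$". The first report implies $f(x)\ge f(y)-\eta$, and the second implies $f(x)\le f(y)+\eta$. Reports need not be transitive or repeatable.

Exact comparisons are the case $\eta=0$.

**Frames and Sweeps.** A *frame* consists of a point $x^0\in[0,1]^d$, a partially ordered set $(E,\preceq)$ of $N$ *segments*, and vectors $v_e\ge0$ for $e\in E$. We require $x^0+\sum_ev_e\in[0,1]^d$, and that the vectors of incomparable segments have disjoint supports. An *ideal* is a downward closed set $I\subseteq E$. Put
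$$u_I=x^0+\sum_{e\in I}v_e,\qquad R=\max_If(u_I)-\min_If(u_I),$$
where $I$ ranges over ideals. The basic example is a grid. Each coordinate is cut into $k$ consecutive segments, and the points $u_I$ are the $(k+1)^d$ grid points.

A *sweep* starts at $x^0$ and makes *moves* $x\to x+tv_e$ of length $t\ge0$. A segment is *finished* when the lengths of its moves total $1$, and this total is never exceeded. A move is allowed only along an unfinished segment whose strict predecessors are all finished. The sweep ends when every segment is finished.

**Remark 1 (Interior queries).** Our algorithms compare points that are not vertices of the cube. We do not resolve whether a general submodular set function can be minimized in polynomial time by comparing sets only.

## 3 Levelwise Reduction Framework

Section 3.1 describes the wrapper. Section 3.2 decomposes its paths by level and bounds the regret at one level. Section 3.3 combines the levels. Full proofs are in Appendices B–D.

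### 3.1 Levelwise first-order wrapper

The wrapper keeps a list of points called *marks*, with better marks placed lower. The same point may occur as several distinct marks. A *cell* is the gap between two consecutive marks, or one of the two gaps at the ends of the list. Each cell $C$ stores a table of priorities $w_C:E\to\{0,\dots,K\}$. During a sweep, the wrapper holds a point $x$ and a mark $r$ of nearly the same value.

---

**Algorithm 1: Levelwise wrapper**

**Input:** a frame, a comparator, and integers $K,b\ge1$.

Start the list with the single mark $r_0=x^0$, and set both tables to zero. Perform $T=2NK^2$ sweeps. Begin each sweep with $x=x^0$, $r=r_0$ and all segments unfinished. Repeat the following steps until all segments are finished.

1. **Choose.** Let $C$ be the cell directly above $r$. Let $a$ maximize $w_C$ among the unfinished segments, and let $e\preceq a$ be a minimal unfinished segment. Let $y$ be the point reached from $x$ by finishing $e$.

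2. **Move.** Let $r^+$ be the mark directly above $r$, if there is one.
   - *Climb*, if $r^+$ exists and $y$ is reported worse than $r^+$. Start from $(\mathrm{lo},\mathrm{hi})=(x,y)$ and bisect $b$ times. The midpoint replaces $\mathrm{hi}$ if it is reported worse than $r^+$, and replaces $\mathrm{lo}$ otherwise. Set $x'=\mathrm{lo}$ and $r'=r^+$. The segment $e$ remains unfinished.
   - *Finish*, otherwise. Scan the list downward from $r$ until $y$ is reported worse than some mark. Insert $y$ as a new mark $r'$ directly above that mark, or at the bottom if there is none. Both parts of the split cell inherit its table. Set $x'=y$.

3. **Update.**
   - If $r'$ is above $r$, set $w(a)\leftarrow\max\{w(a)-1,0\}$ in the single cell between them.
   - If $r'$ is below $r$, set $w(e)\leftarrow\min\{w(e)+1,K\}$ in every cell between them.

4. Set $(x,r)\leftarrow(x',r')$.

**Output:** the lowest mark $\widehat x$.

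---

**One first-order learner per cell.** Step 3 is projected online gradient descent (Zinkevich, 2003) on $w_C/K\in[0,1]^E$, with step size $1/K$. A segment that causes a descent through a cell gains priority there. Later sweeps then favor that segment when they ascend through the same cell, so its increments tend to cancel level by level.

### 3.2 Level identity, rounding bounds and regret control

The final list has $m=NT+1$ marks. For the analysis, define the *height* of a mark by
$$h(r)=\max\{f(s): s\text{ is at or below }r\text{ in the final list}\},$$
and put $\xi=m\eta+G2^{-b}$.

From now on, $C$ ranges over the cells between consecutive marks of the final list. Let $\Delta_C$ be the height of the upper mark of $C$ minus that of its lower mark. A move *crosses* $C$ if $C$ lies between its marks $r$ and $r'$. Let $X_C$ be the total number of crossings of $C$. For an ideal $I$, let $A_C(I)$ be the number of upward crossings minus the number of downward crossings, counting only moves along segments of $I$.

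**Lemma 1 (Level identity and rounding bounds).** *Run Algorithm 1 with an $\eta$-comparator.*

*(i) Every $\Delta_C$ is nonnegative, and*
$$\sum_{\text{moves along }I}\bigl(h(r')-h(r)\bigr)=\sum_C\Delta_CA_C(I),\qquad \sum_{\text{all moves}}|h(r')-h(r)|=\sum_C\Delta_CX_C.\tag{1}$$

*(ii) Before and after every move, $|f(x)-h(r)|\le\xi$.*

*(iii) Each sweep has at most $Nm$ moves, and over these moves*
$$\sum|h(r')-h(r)|\le W:=\min\{G,3NR\}+6Nm\xi .$$

*Proof outline.* For (i), split each change in height into the cells crossed. Bisection gives (ii). Every climb advances by one mark, and a sweep has only $N$ other moves, which bounds its length. The two bounds on the variation follow from Lipschitz continuity and from submodularity, respectively. ∎

**Lemma 2 (Regret at one level).** *For every cell $C$ and every ideal $I$,*
$$A_C(I)\ge-T\,\mathbf 1[C\text{ is below }r_0]-\frac{NK}{2}-\frac{X_C}{2K}.\tag{2}$$

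*Proof outline.* Within a sweep, the crossings of $C$ alternate in direction. An ascent selects the largest priority among the unfinished segments, and the segment of the next descent is one of them. The learner's loss on such a pair is therefore nonnegative. A sweep has at most one unpaired descent, and only when $C$ is below $r_0$. The regret bound against the indicator vector of $I$ gives (2). ∎

**The unknown scale as a weight.** Identity (1) is a discrete coarea formula, and it plays the role of the comparison identity of Lu et al. (2026). There, the derivative of the link multiplies the gradient. Here, $\Delta_C$ is the discrete derivative of the unknown map from ranks to values, and it multiplies the observable count $A_C(I)$. Since (2) holds for each cell, no bound on how $\Delta_C$ varies between cells is needed.

### 3.3 Unified optimality transfer

**Theorem 1 (Levelwise transfer).** *For every frame and every $\eta$-comparator, Algorithm 1 makes at most $m^2(b+2)$ comparisons, where $m=2N^2K^2+1$. Its output satisfies*
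$$f(\widehat x)\le\min_If(u_I)+\frac{\min\{G,3NR\}}{K}+9Nm\bigl(m\eta+G2^{-b}\bigr).\tag{3}$$
*The running time is polynomial in $K$, $b$ and the encoding length of the frame.*

*Proof outline.* By submodularity, the increments along the segments of $I$ in one sweep sum to at most $f(u_I)-f(x^0)$. Sum over the sweeps, apply (1), and bound each term by (2). The widths of the cells below $r_0$ add up to approximately $f(x^0)-f(\widehat x)$, so $f(x^0)$ cancels. Lemma 1(iii) controls the remaining terms. ∎

## 4 Consequences of the Wrapper: Algorithms and Query Bounds

The proofs for this section are in Appendix E.

### 4.1 Lipschitz submodular objectives

Let $\mathcal K=\{x\in[0,1]^d:x_i\le x_j\text{ for all }(i,j)\in\mathcal A\}$, where $\mathcal A$ is a known acyclic set of arcs. The whole cube corresponds to $\mathcal A=\varnothing$.

The *grid frame* has $x^0=0$ and segments $(i,s)$ for $i\in[d]$ and $s\in[k]$. The vector of $(i,s)$ is the $i$th unit vector divided by $k$. The order is generated by $(i,s)\prec(i,s+1)$ and, for $(i,j)\in\mathcal A$, by $(j,s)\prec(i,s)$.

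**Theorem 2 (Global minimization from comparisons).** *Run Algorithm 1 on the grid frame with $k=K=\lceil2/\varepsilon\rceil$ and $b=\lceil\log_2(72Nm/\varepsilon)\rceil$. If $\eta\le\varepsilon G/(72Nm^2)$, then*
$$f(\widehat x)\le\min_{x\in\mathcal K}f(x)+\varepsilon G.$$
*The output and all queried points lie in $\mathcal K$. The algorithm is deterministic, makes $\mathcal O(d^4\varepsilon^{-8}\log(2d/\varepsilon))$ comparisons, and runs in time polynomial in $d$ and $1/\varepsilon$.*

Polynomial dependence on $1/\varepsilon$ is unavoidable even with function values, because every function of one variable is submodular.

### 4.2 Noisy duels with an unknown link

**Corollary 1 (Unknown link).** *Under Assumption 1, the conclusion of Theorem 2 holds with probability at least $1-\delta$ using $\gamma^{-2}(2d/\varepsilon)^{\mathcal O(p+1)}\log(2/\delta)$ duels.*

Each comparison is decided by a majority vote. The link is never estimated or inverted.

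## 5 Vertex Minimizers and Logarithmic Accuracy

In this section, $f$ attains its minimum $f^*$ over $[0,1]^d$ at a vertex. This holds when $f$ is concave in each coordinate separately, which is the DR-submodular case.

The term $3NR/K$ in (3) depends only on the range of $f$ over the remaining candidates. We use it to discard candidates repeatedly. Adding order constraints in stages is standard in value-based minimization (Iwata et al., 2001; Dadush et al., 2018). Here each constraint must be selected by comparisons.

Introduce two extra indices, with $x_\top=1$ and $x_\bot=0$ for every point $x$. Given $\mathcal L\subseteq\{0,1\}^d$, $i\in[d]\cup\{\top\}$ and $j\in[d]\cup\{\bot\}$, put
$$\mathcal L_{ij}=\{u\in\mathcal L:u_i=1,\ u_j=0\}.$$
Call $(i,j)$ *open* if $\varnothing\ne\mathcal L_{ij}\ne\mathcal L$. If $\mathcal L$ is defined by constraints of the form $u_i\le u_j$, then each nonempty $\mathcal L_{ij}$ is the set of points $u_I$ of a frame with $N\le d$ (Appendix F.1).

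---

**Algorithm 2: Lattice reduction by comparisons**

Start with $\mathcal L=\{0,1\}^d$. While $|\mathcal L|>1$:

1. For each open pair $(i,j)$, run Algorithm 1 on the frame of $\mathcal L_{ij}$. Call the output $x^{ij}$.
2. Scan these outputs while keeping one incumbent. Replace the incumbent whenever the next point is reported worse than it.
3. If the final incumbent is $x^{ij}$, add the constraint $u_i\le u_j$. This removes $\mathcal L_{ij}$ from $\mathcal L$.

Output the remaining vertex.

---

### 5.1 Pairwise constraints and the range of the objective

**Lemma 3 (Range bound).** *In every iteration,*
$$\max_{u\in\mathcal L}f(u)-f^*\le d^2\max_{(i,j)\text{ open}}\bigl(f(x^{ij})-f^*\bigr).$$

*Proof sketch.* Each $u\in\mathcal L$ is a join of meets of at most $d^2$ of the points $x^{ij}$. The function $f-f^*$ is nonnegative and submodular, so it is subadditive under both operations. Devanur et al. (2013) use this decomposition to approximate submodular set functions by directed cuts. ∎

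### 5.2 Improved accuracy for vertex minimizers

**Theorem 3 (Logarithmic accuracy).** *Let $\overline m=72d^8+1$. Run Algorithm 2 with $K=6d^3$ and $b=\lceil\log_2(36d^3\overline m/\varepsilon)\rceil$. If $\eta\le\varepsilon G/(40d^3\overline m^2)$, the output is an $\varepsilon$-optimal vertex. The algorithm makes $\mathcal O(d^{20}\log(2d/\varepsilon))$ comparisons and runs in time polynomial in $d$ and $\log(1/\varepsilon)$.*

*Proof outline.* While the range exceeds $\varepsilon G$, Lemma 3 shows that the final incumbent exceeds $f^*$ by more than the error allowed in Theorem 1. The set removed in Step 3 therefore contains no minimizer. Appendix F gives the details. ∎

The majority vote of Corollary 1 applies to this algorithm as well.

**Corollary 2 (Exact minimization of set functions).** *Let $F:\{0,1\}^d\to\mathbb Z$ be submodular. Let $f$ be an unknown Lipschitz submodular extension of $F$ with $\min f=\min F$, and suppose an integer bound $\overline G\ge G$ is known. Exact comparisons of $f$ yield a minimizer of $F$ in time polynomial in $d$ and $\log\overline G$.*

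Admissible extensions include the multilinear and Lovász extensions. They remain admissible after an unknown increasing Lipschitz reparametrization of each coordinate that fixes $0$ and $1$.

## 6 Conclusion

Continuous submodular minimization can be solved in polynomial time from comparisons alone. The unknown scale of the objective acts as a nonnegative weight on its levels, and one online learner per level produces a certificate that is valid for all such weights. When a vertex is optimal, a further reduction gives logarithmic dependence on accuracy. Natural next steps are to lower the exponents and to obtain polynomial time without interior queries.

## Appendix A. Related Works

**Dueling Feedback on Continuous Domains.** Yue and Joachims (2009), Jamieson et al. (2012) and Saha et al. (2025) treat fixed convex objectives. The last two allow links that are flat at the origin, as Assumption 1 does. Lu et al. (2026) treat adversarial convex losses under a smooth link with a known slope. We take from them both the treatment of the link as a weight and the separation into a first-order learner and a transfer theorem. Our objective is nonconvex, but it does not change over time.

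**Comparison Oracles for Set Functions.** Balcan et al. (2016) learn to predict comparisons using a sorted list of landmark sets, and Gao et al. (2027) use thresholds generated by the objective itself. Our marks are a device of the same kind. Cohen-Addad et al. (2025) study linear objectives and graph cuts. The closest minimization result is that of Fox and Woodruff (2026), who compare only sets but require symmetry.

**Submodular Minimization from Values.** The greedy inequality of Edmonds (1970), extended to boxes by Bach (2019), supplies subgradients of a convex relaxation. Hazan and Kale (2012) and Axelrod et al. (2020) use these subgradients in first-order methods. Algorithm 1 rests on the same inequality but never computes a subgradient.

| Reference | Setting | Feedback | Guarantee |
|---|---|---|---|
| Bach (2019); Axelrod et al. (2020) | Submodular on a box | Values | Global, polynomial time |
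| Lu et al. (2026) | Adversarial convex | Duels, known slope | Sublinear regret |
| Chayti et al. (2026) | Lipschitz nonconvex | Noisy duels | Stationarity |
| Fox and Woodruff (2026) | Symmetric submodular set function | Set comparisons | Exact nontrivial minimizer, $\mathcal O(d^3)$ queries |
| Gao et al. (2027) | Monotone submodular maximization over a matroid | Set comparisons | Ratio $1-1/e-\varepsilon$ |
| This work | Submodular on a box | Duels, unknown link | Global, polynomial time |

*Table 2. Related results. The objectives and query models differ between rows.*

## Appendix B. Technical Lemmas

Both lemmas are versions of classical facts (Topkis, 1978; Edmonds, 1970). We prove them in the form needed for frames.

**Lemma 4 (Decreasing differences).** *Let $x\le y$ and $v\ge0$, with $x,y+v\in[0,1]^d$. If $x$ and $y$ agree on the support of $v$, then*
$$f(y+v)-f(y)\le f(x+v)-f(x).$$

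*Proof.* We have $(x+v)\vee y=y+v$ and $(x+v)\wedge y=x$. Apply submodularity. ∎

**Lemma 5 (Greedy inequalities).** *For every sweep, every ideal $I$ and every segment $e$,*
$$\sum_{\text{moves along }I}\bigl(f(x')-f(x)\bigr)\le f(u_I)-f(x^0),\tag{4}$$
$$\Bigl|\sum_{\text{moves along }e}\bigl(f(x')-f(x)\bigr)\Bigr|\le R.\tag{5}$$

*Proof.* Write the current point as $x=x^0+\sum_g\theta_gv_g$, where $\theta_g$ is the length moved so far along $g$. Put $x^I=x^0+\sum_{g\in I}\theta_gv_g$, so that $x^I\le x$.

Consider a move along $e\in I$, and let $g\notin I$ have $\theta_g>0$. Then $g\not\preceq e$ because $I$ is an ideal, and $g\not\succ e$ because $e$ is unfinished. So $g$ and $e$ are incomparable, and $x$ and $x^I$ agree on the support of $v_e$. By Lemma 4, the move increases $f(x)$ by at most as much as it increases $f(x^I)$. Moves outside $I$ leave $x^I$ unchanged. Since $x^I$ travels from $x^0$ to $u_I$, summing gives (4).

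For (5), let $I^-=\{g:g\prec e\}$ and $I^+=\{g:g\not\succeq e\}$. These sets are ideals, and so are their unions with $\{e\}$. At the start of a move along $e$,
$$u_{I^-}+\theta_ev_e\le x\le u_{I^+}+\theta_ev_e .$$
The three points differ only along segments incomparable with $e$, so they agree on the support of $v_e$. Apply Lemma 4 to both inequalities and sum over the moves along $e$:
$$f(u_{I^+\cup\{e\}})-f(u_{I^+})\le\sum_{\text{moves along }e}\bigl(f(x')-f(x)\bigr)\le f(u_{I^-\cup\{e\}})-f(u_{I^-}).$$
Both outer expressions lie in $[-R,R]$. ∎

## Appendix C. Proofs of Lemmas 1 and 2

### C.1 Proof of Lemma 1

**Part (i).** Heights are nondecreasing along the final list, so $\Delta_C\ge0$. Insertions preserve the relative order of existing marks. For each move, $h(r')-h(r)$ is therefore the sum of $\Delta_C$ over the crossed cells, with a plus sign for an ascent and a minus sign for a descent. Summing over moves gives (1).

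**Part (ii).** A newly inserted mark has been reported worse than its lower neighbor and not worse than its upper neighbor, whenever these exist. By induction, $f(s)\le f(s')+\eta$ whenever $s$ is directly below $s'$. Hence every mark satisfies
$$f(s)\le h(s)\le f(s)+(m-1)\eta.\tag{6}$$

We prove by induction over the moves that
$$h(r)-\xi\le f(x)\le h(r)+\eta.\tag{7}$$
At the start of a sweep and after a finishing move, $x$ is the point stored at $r$. In these cases (7) follows from (6).

In a climb, the final point $\mathrm{hi}$ has been reported worse than $r^+$, and $|f(\mathrm{hi})-f(\mathrm{lo})|\le G2^{-b}$. By (6),
$$f(\mathrm{lo})\ge f(r^+)-\eta-G2^{-b}\ge h(r^+)-\xi.$$
If $\mathrm{lo}$ was ever replaced, its final value was reported not worse than $r^+$, so $f(\mathrm{lo})\le h(r^+)+\eta$. Otherwise $\mathrm{lo}=x$, and the induction hypothesis gives $f(\mathrm{lo})\le h(r)+\eta\le h(r^+)+\eta$. This proves (7).

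Since $\eta\le\xi$, part (ii) follows. In particular, every move satisfies
$$\bigl|(h(r')-h(r))-(f(x')-f(x))\bigr|\le2\xi.\tag{8}$$

**Part (iii).** A sweep has exactly $N$ finishing moves, and its last move is one of them. Each climb advances $r$ by one position, so at most $m-1$ climbs occur in a row. The sweep thus has at most $Nm$ moves.

Every coordinate is nondecreasing during a sweep, so $\sum|f(x')-f(x)|\le G$. By (8), the total variation in height is at most $G+2Nm\xi$.

For the other bound, fix a segment $e$ and let $q_e$ be its number of moves in the sweep. Let $U_e\ge0$ be the total height gained in its climbs, and let $D_e$ be the change in height in its finishing move. By (5) and (8),
$$|U_e+D_e|\le R+2q_e\xi.$$

We claim that $U_e\le R+2q_e\xi$ as well. This is immediate if $e$ has no climb. Otherwise, consider its last climb. There $y$ was reported worse than $r^+$, so (6) gives $f(y)\ge h(r^+)-\xi$. Together with (7),
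$$h(r^+)-h(r)\le f(y)-f(x)+2\xi.$$
Replace this climb by the move $x\to y$, and complete the sweep in any valid way. By (5) for the modified sweep, the earlier increments of $f$ along $e$, plus $f(y)-f(x)$, sum to at most $R$. Applying (8) to the earlier climbs proves the claim.

It follows that
$$U_e+|D_e|\le2U_e+|U_e+D_e|\le3R+6q_e\xi.$$
Summing over $e$ bounds the total variation by $3NR+6Nm\xi$. ∎

### C.2 Proof of Lemma 2

Fix a cell $C$ of the final list. At any time, $C$ is contained in exactly one cell of the current list. Let $w$ denote the table of that cell. Since splitting copies tables, $w$ starts at zero and is updated exactly when a move crosses $C$.

Call a segment *active* at a crossing if its entry is the one updated. This is $a$ for an upward crossing and $e$ for a downward crossing. For a crossing $c$, let $\omega_c$ be the priority of the active segment just before the update. Let $\chi_c$ indicate whether the active segment belongs to $I$.

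In an ascent we have $e\preceq a$, so $a\in I$ implies $e\in I$. Thus
$$A_C(I)\ge\sum_{c\text{ up}}\chi_c-\sum_{c\text{ down}}\chi_c.\tag{9}$$

**Pairing.** Within a sweep, the crossings of $C$ alternate in direction. Suppose that an upward crossing $c$ is followed in the same sweep by the downward crossing $c'$.

At the time of $c$, the cell directly above $r$ contains $C$. So $\omega_c$ is the largest entry of $w$ among the unfinished segments. The active segment of $c'$ is unfinished at that time, because it is moved later. The only change to $w$ before $c'$ is the update at $c$, which increases no entry. Hence $\omega_{c'}\le\omega_c$.

A downward crossing with no such partner is the first crossing of $C$ in its sweep. This requires $C$ to lie below $r_0$. All priorities lie in $[0,K]$, so
$$\sum_{c\text{ down}}\omega_c-\sum_{c\text{ up}}\omega_c\le KT\,\mathbf 1[C\text{ is below }r_0].\tag{10}$$

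**Regret.** Define
$$\Psi=\sum_{g\in E}\bigl(w(g)-K\mathbf 1[g\in I]\bigr)^2.$$
Initially $\Psi\le NK^2$, and $\Psi$ is always nonnegative. Clipping to $[0,K]$ does not increase the distance to $0$ or to $K$. Therefore an upward crossing increases $\Psi$ by at most $-2(\omega_c-K\chi_c)+1$, and a downward crossing by at most $2(\omega_c-K\chi_c)+1$.

Sum these bounds over all crossings and use (9) and (10):
$$-NK^2\le2KT\,\mathbf 1[C\text{ is below }r_0]+2KA_C(I)+X_C.$$
Dividing by $2K$ gives (2). ∎

## Appendix D. Proof of Theorem 1

If $N=0$, the output is $x^0=u_\varnothing$ and there is nothing to prove. Assume $N\ge1$ and fix an ideal $I$.

Sum (4) over the $T$ sweeps, each of which has at most $Nm$ moves. By (8) and (1),
$$T\bigl(f(u_I)-f(x^0)\bigr)\ge\sum_C\Delta_CA_C(I)-2TNm\xi.\tag{11}$$

We need three weighted sums. First, the lowest mark has height $f(\widehat x)$, so (6) gives
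$$\sum_{C\text{ below }r_0}\Delta_C=h(r_0)-f(\widehat x)\le f(x^0)-f(\widehat x)+\xi.$$
Second, every mark is visited by a sweep that starts at $r_0$. By Lemma 1(iii), its height is within $W$ of $h(r_0)$, so $\sum_C\Delta_C\le2W$. Third, (1) and Lemma 1(iii) give $\sum_C\Delta_CX_C\le TW$.

Multiply (2) by $\Delta_C\ge0$ and sum over the cells:
$$\sum_C\Delta_CA_C(I)\ge-T\bigl(f(x^0)-f(\widehat x)+\xi\bigr)-NKW-\frac{TW}{2K}.$$
Substitute this into (11) and divide by $T=2NK^2$:
$$f(\widehat x)-f(u_I)\le\frac WK+(2Nm+1)\xi\le\frac{\min\{G,3NR\}}{K}+9Nm\xi.$$
This proves (3).

There are $NT=m-1$ finishing moves, each using at most $m$ comparisons. There are at most $(m-1)^2$ climbs, each using $b+1$ comparisons. The total is at most $m^2(b+2)$.

The algorithm stores at most $m+1$ tables of $N$ integers in $\{0,\dots,K\}$. Each length $\theta_e$ is a dyadic rational with at most $bNm$ fractional bits, since a climb adds at most $b$ bits and the lengths are reset at each sweep. The running time is therefore polynomial as claimed. ∎

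## Appendix E. Proofs for the Consequences of the Wrapper

### E.1 Proof of Theorem 2

Since $\mathcal A$ is acyclic, the stated relations generate a partial order. Segments of the same coordinate are comparable, so the grid frame is a frame with $N=dk$.

Every queried point, and the output, is reachable by an initial part of a sweep. Let $x$ be such a point, and let $(i,j)\in\mathcal A$ with $x_i>0$. Take the largest $s$ such that a positive length has been moved along $(i,s)$. Then $(j,s)$ is finished, so $x_i\le s/k\le x_j$. Hence $x\in\mathcal K$.

Let $x^*$ minimize $f$ on $\mathcal K$, and put $u_i=\lfloor kx_i^*+1/2\rfloor/k$. This rounding preserves order, so $I=\{(i,s):s\le ku_i\}$ is an ideal with $u_I=u$. Moreover, $f(u)\le f(x^*)+G/(2k)$.

The conditions on $b$ and $\eta$ give $\xi\le\varepsilon G/(36Nm)$. By Theorem 1,
$$f(\widehat x)-f(x^*)\le\frac G{2k}+\frac GK+\frac{\varepsilon G}4\le\varepsilon G.$$
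Finally, $m=2d^2k^4+1=\mathcal O(d^2\varepsilon^{-4})$ and $b=\mathcal O(\log(2d/\varepsilon))$. ∎

### E.2 Proof of Corollary 1

Let $Q=m^2(b+2)$, $\lambda=\varepsilon/(72Nm^2)$ and $\kappa=\gamma\lambda^p$. To compare $x$ with $y$, run
$$s=\lceil2\kappa^{-2}\log(Q/\delta)\rceil$$
duels. Report that $x$ is worse exactly when the outcomes have a negative sum.

If $|f(x)-f(y)|\le\lambda G$, either report is valid for $\eta=\lambda G$. Otherwise, each outcome has a conditional mean of the correct sign and of magnitude at least $\kappa$. By Hoeffding's inequality, the report is then invalid with conditional probability at most $e^{-s\kappa^2/2}\le\delta/Q$.

The algorithm makes at most $Q$ comparisons regardless of the reports. A union bound shows that all reports are valid with probability at least $1-\delta$, and on this event Theorem 2 applies. At most $Qs$ duels are used, which gives the stated bound. ∎

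## Appendix F. Proofs for Vertex Minimizers

### F.1 Frames for the candidate lattices

We use the standard representation of Birkhoff (1937). Draw an arc $i\to j$ for each constraint $u_i\le u_j$. To describe $\mathcal L_{ij}$, also add the arcs $\top\to i$ and $j\to\bot$. The system has a solution exactly when $\bot$ is not reachable from $\top$.

Suppose that it has a solution. Coordinates reachable from $\top$ are fixed to $1$, and coordinates that reach $\bot$ are fixed to $0$. Define the frame as follows.

- The point $x^0$ is the indicator vector of the coordinates fixed to $1$.
- The segments are the strongly connected components of the remaining coordinates, and $v_e$ is the indicator vector of $e$.
- The order is given by $g\preceq e$ when $g$ is reachable from $e$.

This frame has $N\le d$, and its points $u_I$ are exactly the solutions. Every point on a sweep has the prescribed values on the fixed coordinates. The same reachability computations decide in polynomial time whether a pair is open and whether $|\mathcal L|>1$.

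### F.2 Proof of Lemma 3

Call a coordinate *free* if it is not constant on $\mathcal L$. Since $|\mathcal L|>1$, there is a free coordinate. Fix $u\in\mathcal L$. Let $S_1$ and $S_0$ be the sets of free coordinates at which $u$ equals $1$ and $0$, respectively. If $S_1$ is empty, replace it by $\{\top\}$. If $S_0$ is empty, replace it by $\{\bot\}$.

Let $(i,j)\in S_1\times S_0$. Then $u\in\mathcal L_{ij}$ and at least one of $i,j$ is free, so the pair is open. The point $x^{ij}$ lies between the least and greatest elements of $\mathcal L_{ij}$. It therefore equals $1$ at $i$, equals $0$ at $j$, and agrees with $u$ on every coordinate that is not free. Checking each coordinate gives
$$u=\bigvee_{i\in S_1}\ \bigwedge_{j\in S_0}x^{ij}.$$

The function $\bar f=f-f^*$ is submodular and nonnegative on the whole cube. Hence both $\bar f(x\vee y)$ and $\bar f(x\wedge y)$ are at most $\bar f(x)+\bar f(y)$. Applying this repeatedly,
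$$\bar f(u)\le\sum_{i\in S_1}\sum_{j\in S_0}\bar f(x^{ij}).$$
The sum has at most $d^2$ terms. ∎

### F.3 Proof of Theorem 3

Let $P=(d+1)^2$ be the number of pairs. If $|\mathcal L|>1$, then $(i,\bot)$ is open for every free coordinate $i$, so each iteration is well defined. Removing $\mathcal L_{ij}$ for an open pair leaves $\mathcal L$ nonempty, and that pair is never open again. There are thus at most $P$ iterations.

Write $\Gamma=\max_{u\in\mathcal L}f(u)-f^*$. We prove the following invariant: either $\mathcal L$ contains a minimizer of $f$, or $\Gamma\le\varepsilon G$. The first alternative holds initially. The second persists once it holds, because $\mathcal L$ only shrinks.

Consider an iteration in which $\mathcal L$ contains a minimizer and $\Gamma>\varepsilon G$. Let $x^{ij}$ be the final incumbent. Just after the output of largest value is scanned, the incumbent's value is within $\eta$ of that largest value. Each later replacement lowers it by at most $\eta$. By Lemma 3,
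$$f(x^{ij})-f^*\ge\frac{\Gamma}{d^2}-P\eta.\tag{12}$$

Suppose that $\mathcal L_{ij}$ contains a minimizer. Its frame has $N\le d$, $R\le\Gamma$ and $m\le\overline m$. Since $K=6d^3$, Theorem 1 gives
$$f(x^{ij})-f^*\le\frac{\Gamma}{2d^2}+9d\,\overline m^2\eta+9d\,\overline m\,G2^{-b}.\tag{13}$$
Combine (12) and (13), and use $P\le d\,\overline m^2$:
$$\frac{\Gamma}{2d^2}\le10d\,\overline m^2\eta+9d\,\overline m\,G2^{-b}\le\frac{\varepsilon G}{4d^2}+\frac{\varepsilon G}{4d^2}.$$
This contradicts $\Gamma>\varepsilon G$. No minimizer is removed, so the invariant is preserved.

When one vertex remains, either alternative shows that it is $\varepsilon$-optimal. Algorithm 1 is called at most $P^2$ times. The number of comparisons is at most
$$P^2\bigl(\overline m^2(b+2)+1\bigr)=\mathcal O\bigl(d^{20}\log(2d/\varepsilon)\bigr).$$
The running time follows from Theorem 1 and Appendix F.1. ∎

### F.4 Proof of Corollary 2

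Apply Theorem 3 with $\eta=0$ and $\varepsilon=1/(2\overline G)$. The output is a vertex $u$ with $F(u)\le\min F+1/2$. Since $F$ is integer valued, $u$ is a minimizer. ∎
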